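# Dual Operating Modes of In-Context Learning from Two Sample Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can retrieve a pretrained skill or learn a new one. Lin & Lee (2024) capture both modes in one theorem, an upper bound on the risk of the Bayes-optimal predictor under biased labels. We give a short, self-contained proof of that theorem. The predictor depends on the prompt inputs only through two sample moments. The non-asymptotic bound then follows from one deterministic inequality and the scalar Chernoff bound, and the asymptotic bound follows from the law of large numbers. No random matrix theory is needed. We keep the original exponential rates, cover every number of examples, and remove the correction terms from the asymptotic bound. We also recover the risk bounds for task learning and prove the early ascent theorem, whose statement needs a correction.

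## 1. Introduction

Large language models predict better when their prompt contains examples (Brown et al., 2020). The examples **serve two purposes: they point to a skill the model already has, and they teach it a new one** (Pan et al., 2023). Even wrongly labeled examples can serve the first purpose (Min et al., 2022).

Lin & Lee (2024) explain this with a Gaussian mixture prior over linear regression tasks. Their Theorem 6.1, which we call the main theorem, describes both modes at once. With biased labels, its bound first falls as the right skill is retrieved, and then rises as the bias is learned. The proof draws on four of their appendices (G, H, K and M). We ask: *How much of that analysis does the theorem need?*

**A Deterministic View of the Predictor.** We center the posterior computation at the observed data. One completion of the square then expresses the predicted function through the sample mean and sample second moment of the inputs.

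**Analysis.** Three observations remove most of the original proof.

| Step in Lin & Lee (2024) | What replaces it |
|---|---|
| A singular value theorem for Gaussian matrices and a norm tail bound, with tolerances depending on the sample size | The margins are fixed, so a *fixed* tolerance suffices. The scalar Chernoff bound supplies it. |
| A three-factor splitting of the posterior odds, and an exponentially tilted Gaussian integral for the query | The query is one more term of the sample mean. The odds are bounded pointwise and never integrated. |
| A second pass through the argument, with expansions, for the asymptotic bound | The risk has a limit that does not involve the mixture weights. This limit lies strictly below the claimed bound. |

**Proofs for Two Phenomena.**

- **Early ascent.** We reprove the risk bounds for task learning and the early ascent theorem. The printed version of the latter contains an extra factor of the dimension, with which it is false.
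- **Bounded efficacy of biased-label ICL.** We prove both parts of the main theorem in a stronger form. The complete proof consists of Lemma 4.1, Corollary 4.2, Lemma B.1 and Appendix D, and it takes no result from the original paper as given.

## 2. Related Work

**Dual Operating Modes of ICL.** The closest work is Lin & Lee (2024), and we know of no other proof of their theorem. The model, the margin assumption and the posterior formula are theirs. We also keep three of their devices: Jensen's inequality over components, bounding posterior odds on a likely event, and comparing label terms over a common denominator. Our proofs of the finegrained bound and of early ascent follow their outline. The simplifications we claim are those listed in Sec. 1.

**Explaining ICL via Bayesian Inference.** Xie et al. (2022) describe ICL as inference of a latent task, and Raventos et al. (2023) study this view for linear regression. Wies et al. (2023) and Wakayama & Suzuki (2025) apply concentration to log-likelihood ratios and show that wrong mixture components lose weight exponentially fast. These results do not give the main theorem, where the posterior odds eventually saturate and the retrieved component drifts away from its center.

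**Others.** Berk (1966) studies where a posterior concentrates under a misspecified model. The selection rule in Theorem 5.2 is a finite instance of his result. Lemma B.1 is the standard argument of Chernoff (1952), and it replaces the original use of Vershynin (2018, Theorem 4.6.1).

## 3. Pretraining and Data Generative Model

### 3.1. Data Generative Model

We use the model of Lin & Lee (2024).

**Assumption 1** (Pretraining Data).

(a) A component $m\in[M]$, where $M\ge2$, is drawn with probability $\pi_m>0$. Then $\mu\sim\mathcal N(\mu_m,\sigma_\mu^2I)$ and $w\sim\mathcal N(w_m,\sigma_w^2I)$ are drawn independently in $\mathbb R^d$.

(b) Given $(\mu,w)$, the examples are i.i.d., with $x_i\sim\mathcal N(\mu,\sigma_x^2I)$ and $y_i\mid x_i\sim\mathcal N(\langle w,x_i\rangle,\sigma_y^2)$.

(c) For all $m,m'$, we have $\|\mu_m\|=\|w_m\|=1$ and $\pi_m\le r\pi_{m'}$.

Put $\delta_\mu=\sigma_\mu^2/\sigma_x^2>0$ and $\delta_w=\sigma_w^2/\sigma_y^2>0$. When we let these be small, $\sigma_x$ and $\sigma_y$ stay fixed.

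### 3.2. Bayes-Optimal Next-Token Predictor

A prompt consists of $k$ labeled examples and a query $x$. Squared pretraining loss is minimized by the conditional mean of the next label. The optimal prediction is therefore
$$\langle\tilde w,x\rangle,\qquad \tilde w=\mathbb E[w\mid x_1,y_1,\dots,x_k,y_k,x],$$
where the posterior is given by Bayes' rule under Assumption 1.

## 4. Inference and Dual Operating Modes

### 4.1. In-Context Task and Sample Moments

**Assumption 2** (In-Context Examples). The inputs $x,x_1,x_2,\dots$ are i.i.d. $\mathcal N(\mu^*,\tau^2I)$ with $\tau>0$. The labels are $y_i=\langle w^*,x_i\rangle$, and $\|\mu^*\|=\|w^*\|=1$.

From now on, probabilities and expectations refer to Assumption 2. Using the same query for every $k$ does not change any risk. The risks of learning $w^*$ and of retrieving $w_\alpha$ are
$$R_k^*=\mathbb E\langle\tilde w-w^*,x\rangle^2,\qquad R_k^\alpha=\mathbb E\langle\tilde w-w_\alpha,x\rangle^2 .$$

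The two sample moments are
$$\bar x=\frac{x+x_1+\dots+x_k}{k+1},\qquad S=\frac1k\sum_{i=1}^kx_ix_i^\top\quad(S=0\text{ if }k=0).$$
Their population values are $\mu^*$ and $\Sigma=\tau^2I+\mu^*\mu^{*\top}$. The eigenvalues of $\Sigma$ lie in $[\tau^2,1+\tau^2]$. We also write
$$v_m=w_m-w^*,\qquad A=(I+k\delta_wS)^{-1},\qquad \kappa=\mathbb E\|x\|^2=1+d\tau^2 .$$
Matrix norms are operator norms, and $\|v\|_B^2=v^\top Bv$. Note that $\|v_m\|\le2$, $\;0\prec A\preceq I$, and $I-A=k\delta_wSA$.

### 4.2. Closed-Form Expression of ICL Prediction

**Lemma 4.1** (Prediction from Two Moments). *Under Assumptions 1 and 2,*
$$\tilde w=w^*+\sum_{m=1}^M\tilde\pi_mAv_m,\qquad \tilde\pi_m=\frac{\pi_me^{-\ell_m}}{\sum_j\pi_je^{-\ell_j}},$$
*where*
$$\ell_m=\frac{(k+1)\|\mu_m-\bar x\|^2}{2\sigma_x^2(1+(k+1)\delta_\mu)}+\frac{k\|v_m\|_{SA}^2}{2\sigma_y^2}.\tag{1}$$

The proof is in Appendix A.

**Corollary 4.2.** *For every prompt and every $\alpha$, we have $\|\tilde w-w^*\|\le2\|A\|\le2$ and $\|\tilde w-w_\alpha\|\le4$.*

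*Proof.* A convex combination of the $v_m$ has norm at most 2. The second claim follows by the triangle inequality. ∎

### 4.3. Dual Operating Modes

Task retrieval acts through the weights $\tilde\pi_m$, and task learning acts through the contraction $A$. All components share the same $A$, so the weights stop mattering once $A$ is small.

## 5. Early Ascent

This section treats Theorems 5.1, 5.2 and C.1 of Lin & Lee (2024). The proof of the main theorem does not depend on it.

### 5.1. Finegrained and Coarse Upper Bounds

**Theorem 5.1** (Risk of Task Learning). *For every $k$,*
$$R_k^*\le\sum_{m=1}^M\|v_m\|^2\,\mathbb E\big[\tilde\pi_m\|x\|^2\|A\|^2\big].$$
*For all sufficiently large $k$, we have $R_k^*<4d/(\tau^2\delta_w^2k^2)$.*

The proof is in Appendix C.1. The second bound is smaller than the leading term $4\kappa/(\tau^4\delta_w^2k^2)$ of the original coarse bound.

### 5.2. Early Ascent with a Misleading Component

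**Theorem 5.2** (Early Ascent). *Suppose that $\alpha$ is the unique minimizer of*
$$J(m)=\frac{\|\mu_m-\mu^*\|^2}{2\sigma_x^2}+\frac{\langle v_m,\mu^*\rangle^2+\tau^2\|v_m\|^2}{2\sigma_y^2},$$
*and that $\lim_{\delta_\mu,\delta_w\to0}R_0^*<\mathbb E\langle v_\alpha,x\rangle^2$. Then there is a $k\ge1$ such that $R_0^*<R_k^*$ for all sufficiently small $\delta_\mu,\delta_w$.*

The proof is in Appendix C.2. The original statement has $d\tau^2$ in place of $\tau^2$ in $J$. Appendix E.1 shows that this factor must be removed.

## 6. Bounded Efficacy of Biased-Label ICL

The goal is now to retrieve $w_\alpha$ from labels generated by a different function $w^*$.

**Assumption 3** (Biased Labels). We have $w^*\ne w_\alpha$, and there are margins $d_\mu,u_w>0$ such that, for all $\beta\neq\alpha$,
$$\|\mu_\beta-\mu^*\|^2-\|\mu_\alpha-\mu^*\|^2\ge d_\mu^2,\qquad \tau^2\|v_\beta\|^2-(1+\tau^2)\|v_\alpha\|^2\ge\tau^2u_w^2 .$$

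This is Assumption 4 of Lin & Lee (2024) without their margin $d_w$, which we do not need.

### 6.1. Upper Bound for the Risk of Retrieval

**Theorem 6.1** (ICL Risk with Biased Labels). *Let Assumptions 1–3 hold.*

*(a) Asymptotic bound. We have $\lim_{k\to\infty}R_k^\alpha=\|v_\alpha\|_\Sigma^2$, and for all sufficiently large $k$,*
$$R_k^\alpha<\|w_\alpha-w^*\|^2(1+d\tau^2).\tag{2}$$

*(b) Non-asymptotic bound. There is a $c>0$, depending only on $d,\tau,\mu^*,d_\mu,u_w$, such that for all $k\ge1$ and all $\delta_\mu,\delta_w>0$,*
$$R_k^\alpha<\kappa\Big(\|v_\alpha\|^2\min\{1,4k^2\delta_w^2(1+\tau^2)^2\}+16r(M-1)e^{-\rho_k}+56d\,e^{-ck}\Big),\tag{3}$$
*where*
$$\rho_k=\frac{kd_\mu^2}{4\sigma_x^2(1+k\delta_\mu)}+\frac{k\tau^2u_w^2}{4\sigma_y^2(1+k\delta_w\tau^2)} .$$
*In particular, for $1\le k\le\min\{1/\delta_\mu,\,1/(\delta_w\tau^2)\}$,*
$$\begin{aligned}R_k^\alpha<{}&\|w_\alpha-w^*\|^2(1+d\tau^2)\min\{1,4k^2\delta_w^2(1+\tau^2)^2\}\\&+C_3\exp\Big(-k\Big(\frac{d_\mu^2}{8\sigma_x^2}+\frac{u_w^2\tau^2}{8\sigma_y^2}\Big)\Big)+C_4\exp\Big(-\frac{\sqrt k}8\Big),\end{aligned}\tag{4}$$
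*with $C_3=16r(M-1)\kappa$ and $C_4=56d\kappa\,e^{1/(256c)}$.*

The proof is in Appendix D.

**Remark 6.2** (Comparison with the Original Statement). The original asymptotic bound is (2) plus a positive term of order $1/(k\delta_w)$ and an $O(k^{-2})$ remainder, so (2) implies it. Inequality (4) is the original non-asymptotic bound, on an interval that contains the original one. Our $C_3$ and $C_4$ do not depend on $k$, $\delta_\mu$ or $\delta_w$, so they stay fixed as the interval grows.

The original theorem leaves its constants unspecified, but its proof proposes $C_4=48\kappa$. By (3), that value is valid once $k$ exceeds a threshold independent of $\delta_\mu,\delta_w$. Appendix E.2 shows that the proposed constants can fail on the interval proposed with them.

### 6.2. Bounded Efficacy of the Risk Itself

Since part (a) gives the exact limit, the risk itself must eventually rise.

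**Corollary 6.3.** *For every $\varepsilon>0$ there is a $k$ such that $R_k^\alpha<\varepsilon\lim_{n\to\infty}R_n^\alpha$ for all sufficiently small $\delta_\mu,\delta_w$.*

*Proof.* The limit $\|v_\alpha\|_\Sigma^2$ is positive and independent of $\delta_\mu,\delta_w$. Choose $k$ to make the last two terms of (4) small. Then shrink $\delta_\mu,\delta_w$ until $k$ lies in the interval and the first term is small. ∎

## 7. Conclusion

We proved the main theorem of Lin & Lee (2024) from a completion of the square, a pointwise bound on posterior odds, a scalar tail bound and the law of large numbers.

Two limitations remain: (i) like the original, our analysis assumes linear tasks and noiseless in-context labels; (ii) we have not optimized the dependence of $c$ on the dimension.

## A. The Derivation of the Prediction

*Proof of Lemma 4.1.* Since $y_i=\langle w^*,x_i\rangle$, the likelihood of the prompt, as a function of $(\mu,w)$, is proportional to
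$$\exp\Big(-\frac{(k+1)\|\mu-\bar x\|^2}{2\sigma_x^2}-\frac{k\|w-w^*\|_S^2}{2\sigma_y^2}\Big).$$
For $H\succeq0$ and $Q=(I+H)^{-1}$, expanding both sides shows that
$$\|z-v\|^2+\|z\|_H^2=\|z-Qv\|_{I+H}^2+\|v\|_{HQ}^2 .$$
Multiply the likelihood by the prior density of component $m$, and apply this identity with
$$(z,v,H)=(\mu-\bar x,\ \mu_m-\bar x,\ (k+1)\delta_\mu I)\quad\text{and}\quad(z,v,H)=(w-w^*,\ v_m,\ k\delta_wS),$$
dividing by $2\sigma_\mu^2$ and $2\sigma_w^2$ respectively.

The two terms $\|v\|^2_{HQ}$ give the factor $e^{-\ell_m}$. What remains is a Gaussian kernel under which $w$ has mean $w^*+Av_m$. Its covariance, and hence its integral, does not depend on $m$. So component $m$ has posterior weight proportional to $\pi_me^{-\ell_m}$, and averaging the component means gives $\tilde w$. ∎

## B. Proof Tool

Let $\Delta=\max\{\|\bar x-\mu^*\|,\|S-\Sigma\|\}$.

**Lemma B.1** (Scalar Chernoff Bound). *For each $\eta>0$ there is a $c=c(\eta,d,\tau,\mu^*)>0$ such that $P(\Delta>\eta)\le4d^2e^{-2ck}$ for all $k\ge1$.*

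*Proof.* Let $Z$ be an entry of $\pm(x-\mu^*)$ or of $\pm(xx^\top-\Sigma)$. There are at most $4d^2$ choices. Each is a centered polynomial of degree at most two in Gaussian variables, so its moment generating function is finite near 0.

The function $t\mapsto\mathbb Ee^{t(Z-\eta/d)}$ has value 1 and derivative $-\eta/d$ at 0. It therefore takes a value $q_Z<1$ at some $t>0$. By Markov's inequality, an average of $k$ or $k+1$ independent copies of $Z$ exceeds $\eta/d$ with probability at most $q_Z^k$.

If $\Delta>\eta$, then some entry of $\pm(\bar x-\mu^*)$ or $\pm(S-\Sigma)$ exceeds $\eta/d$. Take a union bound and set $e^{-2c}=\max_Zq_Z$. ∎

## C. ICL to Learn the In-Context Function

### C.1. Proof of Theorem 5.1

Lemma 4.1, Jensen's inequality and Cauchy–Schwarz give
$$\langle\tilde w-w^*,x\rangle^2\le\sum_m\tilde\pi_m\|v_m\|^2\|Ax\|^2 .$$
This proves the first claim. Since $A$ is independent of $x$, it also gives $R_k^*\le4\,\mathbb E\operatorname{tr}(A\Sigma A)$.

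The matrix $k\delta_wA=(S+I/(k\delta_w))^{-1}$ tends almost surely to $\Sigma^{-1}$, and has norm at most $2/\tau^2$ when $\Delta\le\tau^2/2$. The complementary event is exponentially unlikely by Lemma B.1, and $\operatorname{tr}(A\Sigma A)\le\kappa$ always. Bounded convergence yields
$$\limsup_{k\to\infty}k^2\delta_w^2R_k^*\le4\operatorname{tr}\Sigma^{-1}<4d/\tau^2 .\qquad∎$$

### C.2. Proof of Theorem 5.2

The formulas in Lemma 4.1 extend continuously to $\delta_\mu=\delta_w=0$, and the loss is at most $4\|x\|^2$. Hence, for fixed $k$, the risk $R_k^*$ is continuous there too.

At $\delta_\mu=\delta_w=0$ we have $A=I$, and $\ell_m/k\to J(m)$ almost surely. Thus $\tilde\pi_\alpha\to1$, and dominated convergence gives $R_k^*\to\mathbb E\langle v_\alpha,x\rangle^2>R_0^*$. Fix $k$ with $R_k^*>R_0^*$. By continuity, this inequality persists for small $\delta_\mu,\delta_w$. ∎

## D. ICL with Biased Labels: Proof of Theorem 6.1

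### D.1. Non-Asymptotic Bound

Set $\eta=\min\{d_\mu^2/8,\ \tau^2u_w^2/16\}$, which is at most $1/2$ because $d_\mu^2\le4$. Take $c$ from Lemma B.1. We first consider a prompt with $\Delta\le\eta$ and show that half of each margin survives.

**Inputs.** The function $z\mapsto\|\mu_\beta-z\|^2-\|\mu_\alpha-z\|^2$ is affine, with gradient of norm at most 4. So, for $\beta\ne\alpha$,
$$\|\mu_\beta-\bar x\|^2-\|\mu_\alpha-\bar x\|^2\ge d_\mu^2-4\eta\ge d_\mu^2/2 .\tag{5}$$

**Labels.** The eigenvalues of $S$ lie in $[\tau^2-\eta,\,1+\tau^2+\eta]$. So do those of
$$B:=(1+k\delta_w\tau^2)SA=SA+\tau^2(I-A),$$
because each is a convex combination of an eigenvalue of $S$ and $\tau^2$. Therefore
$$\|v_\beta\|_B^2-\|v_\alpha\|_B^2\ge\tau^2\|v_\beta\|^2-(1+\tau^2)\|v_\alpha\|^2-8\eta\ge\tau^2u_w^2/2 .\tag{6}$$

**Prediction.** Insert (5) and (6) into (1), using $\frac{k+1}{1+(k+1)\delta_\mu}\ge\frac k{1+k\delta_\mu}$. This gives $\ell_\beta-\ell_\alpha\ge\rho_k$, and hence $\tilde\pi_\beta\le\tilde\pi_\beta/\tilde\pi_\alpha\le re^{-\rho_k}$.

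By Lemma 4.1, $\tilde w-w_\alpha=\sum_m\tilde\pi_m(Av_m-v_\alpha)$, and each $Av_m-v_\alpha$ has norm at most 4. Moreover, $\|I-A\|\le\min\{1,k\delta_w\|S\|\}$ and $\|S\|\le2(1+\tau^2)$. Jensen's inequality gives
$$\begin{aligned}\|\tilde w-w_\alpha\|^2&\le\|(I-A)v_\alpha\|^2+16\sum_{\beta\ne\alpha}\tilde\pi_\beta\\&\le\|v_\alpha\|^2\min\{1,4k^2\delta_w^2(1+\tau^2)^2\}+16r(M-1)e^{-\rho_k}=:b_k .\end{aligned}$$

**Summary.** Together with Corollary 4.2, this shows that *every* prompt satisfies
$$\langle\tilde w-w_\alpha,x\rangle^2\le\|x\|^2\big(b_k+16\cdot\mathbf 1\{\Delta>\eta\}\big).$$
The number $b_k$ is deterministic, and $\mathbb E\|x\|^4=\kappa^2+4\tau^2+2d\tau^4\le3\kappa^2$. By Cauchy–Schwarz and Lemma B.1,
$$R_k^\alpha\le\kappa b_k+16\sqrt3\,\kappa\cdot2d\,e^{-ck}<\kappa\big(b_k+56d\,e^{-ck}\big),$$
which is (3).

On the stated interval, $1+k\delta_\mu\le2$ and $1+k\delta_w\tau^2\le2$. Also, $\sqrt k/8\le ck+1/(256c)$ by the AM–GM inequality. These bounds turn (3) into (4). ∎

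### D.2. Asymptotic Bound

Assumption 3 forces $d\ge2$. Indeed, if $d=1$, the distinct unit vectors $w_\alpha$ and $w^*$ give $\|v_\alpha\|=2\ge\|v_\beta\|$, which violates the second margin.

By the strong law of large numbers, $S\to\Sigma\succ0$ almost surely, so $A\to0$. By Corollary 4.2, $\tilde w\to w^*$ almost surely and the loss is at most $16\|x\|^2$. Dominated convergence gives
$$\lim_{k\to\infty}R_k^\alpha=\|v_\alpha\|_\Sigma^2\le(1+\tau^2)\|v_\alpha\|^2<(1+d\tau^2)\|v_\alpha\|^2 .$$
The last inequality is strict because $d\ge2$ and $v_\alpha\ne0$. Hence (2) holds for all large $k$. ∎

## E. Two Examples

These examples justify the two places where we depart from Lin & Lee (2024). No proof above uses them.

### E.1. The Dimension Factor in Early Ascent

Take $d=100$, $\tau^2=0.01$, $\sigma_x=1$, $\sigma_y^2=0.1$ and $\pi_1=\pi_2=1/2$. Let
$$\mu_1=\mu_2=\mu^*=e_1,\qquad w_1=e_1,\qquad w_2=-e_2,\qquad w^*=e_2 .$$
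Then $\|v_1\|_\Sigma^2=1.02$, $\|v_2\|_\Sigma^2=0.04$ and $R_0^*=0.275$. With $d\tau^2$ in $J$, the two scores are 15 and 20. So the printed rule selects $\alpha=1$, and the printed hypothesis $0.275<1.02$ holds.

Suppose that along a sequence $\delta_\mu,\delta_w\to0$ there were $k\ge1$ with $R_k^*>0.275$. The weights here do not depend on the query, so
$$R_k^*\le\mathbb E\sum_m\tilde\pi_m\|Av_m\|_\Sigma^2,$$
and the integrand is bounded. After passing to a subsequence, one of three cases holds.

- **$k$ is constant.** In the limit, $A=I$ and $\tilde\pi_1\le\prod_{i\le k}e^{5b_i^2-5a_i^2}$, where $a_i=\langle v_1,x_i\rangle\sim\mathcal N(1,0.02)$ and $b_i=\langle v_2,x_i\rangle\sim\mathcal N(0,0.04)$. By Cauchy–Schwarz, each of the independent factors has mean at most $(\sqrt5\,e^{-50/7})^{1/2}<0.05$. So $\limsup R_k^*<0.1$.
- **$k\to\infty$ and $k\delta_w\to h\le2$.** Then $A\to(I+h\Sigma)^{-1}$, and $\lim\|v_1\|_{SA}^2\ge1.01/3.02>0.04\ge\lim\|v_2\|_{SA}^2$. So $\tilde\pi_1\to0$ and $\limsup R_k^*\le0.04$.
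- **$k\to\infty$ and $k\delta_w\to h\in(2,\infty]$.** Both limits of $\|Av_m\|_\Sigma^2$ are at most $1.01/9+0.01$. So $\limsup R_k^*<0.13$.

Each case is a contradiction, so there is no early ascent for small $\delta_\mu,\delta_w$.

### E.2. The Particular Interval

The norm tail bound in Appendix K.3 of Lin & Lee (2024) asserts that $P(\chi_d^2/d>1+t)\le e^{-kt^2/8}$. This fails for large $k$, because the left side does not depend on $k$. The error affects the explicit constants in their Appendix M.1, although the theorem remains true.

For each large $k$, take $d=M=r=2$, equal weights, $\tau=\sigma_x=1$, $\sigma_y=k$ and $\delta_\mu=\delta_w=k^{-2}$. Let
$$\mu_\alpha=w_\alpha=e_1,\qquad\mu_\beta=w_\beta=-e_1,\qquad w^*=\big(\tfrac45,\tfrac35\big),\qquad\mu^*=\big(3/\sqrt k,\sqrt{1-9/k}\big).$$
Then $d_\mu^2=12/\sqrt k$ and $u_w^2=14/5$. For large $k$, all conditions of their interval (Appendix M.1.5) hold, since $4\sqrt2<6$ and their eigenvalue bounds $\mathrm L,\mathrm U$ tend to $1,2$. Their explicit $C_3$ and $C_4$ stay bounded, so their bound tends to 0.

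Now consider the event
$$\sum_{i\le k}\langle x_i,e_1\rangle\le-\sqrt k,\qquad\|x-2e_1\|\le1,\qquad\|S\|\le3 .$$
The sum has law $\mathcal N(3\sqrt k,k)$, the query is independent of it, and $P(\|S\|\le3)\to1$. So the event has probability bounded away from 0. On this event, (1) gives $\ell_\beta-\ell_\alpha\to-\infty$, and $A\to I$, both uniformly. Hence $\tilde w\to w_\beta$, and the loss is at least $4-o(1)$. The risk therefore stays bounded away from 0 and exceeds their explicit bound.
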